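# On Which MPECs and Piecewise Smooth Functions Admit an Abs-Normal Form

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that, locally and for every $r\in\{1,2,\dots,\infty\}$, the functions that have an abs-normal form with $\mathcal C^r$ data are exactly the reduced objectives of strongly regular Mathematical Programs with Equilibrium Constraints (MPECs) with $\mathcal C^r$ data. The triangular structure of the abs-normal form is thus no restriction within this class, if exponentially many switching variables are allowed. The proof gives an implicit function theorem for abs-normal forms. It also covers lower level programs that satisfy MFCQ, the constant rank condition and the strong second order condition. We then show that piecewise smoothness alone does not suffice. For every finite $r\ge1$ we construct a continuous piecewise polynomial function that has an abs-normal form with $\mathcal C^r$ data but, near the origin, none with $\mathcal C^{r+1}$ data. In particular, for $r\ge2$ and at least 16 variables, the abs-normal functions of class $\mathcal C^r$ form a proper subclass of $PC^r$.

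**Keywords:** Non-smooth optimization, abs-normal form, MPECs, strong regularity, implicit functions, piecewise smooth functions

**AMS Subject Classification:** 90C33, 90C31, 49J52, 14P10

## 1 Introduction

Problems with finitely many kinks are commonly described in one of three ways. An abs-normal form [4] computes a function explicitly from smooth operations and absolute values. An MPEC [11] defines it implicitly by complementarity conditions. A piecewise smooth function [16] is only required to be continuous and to select its values from finitely many smooth functions.

Hegerhorst-Schultchen, Kirches and Steinbach [7] showed that unconstrained abs-normal problems form a subclass of MPECs. They obtain all MPECs once non-smooth constraints are admitted, see also [8]. This leaves open which MPECs can be written as *unconstrained* abs-normal problems in their design variables. The counterpart MPECs of [7] look very special, since their complementarity pairs can be resolved one after another, whereas the pairs of an equilibrium model depend on each other. The smoothness of the data is part of the question, because the second order theory of [6] needs $\mathcal C^2$ data.

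For piecewise affine functions the answer is known: each has a max–min representation [16] and hence an abs-normal form [5]. In the nonlinear case, the implicit function theorems of [14, 16] conclude that solution maps are piecewise smooth. Local max–min representations of piecewise smooth functions are known under an affine independence condition on the gradients [1]. In this paper we identify the abs-normal functions with a classical class of MPECs, and we separate them from the piecewise smooth functions.

**Notation.** We write $[a]^+:=\max(a,0)$ and $[a]^-:=\max(-a,0)$, componentwise for vectors. The symbol $\perp$ denotes complementarity. Norms without a subscript are Euclidean or Frobenius norms. Unless stated otherwise, $r\in\{1,2,\dots,\infty\}$.

**Definition 1 (Abs-Normal Form of Class $\mathcal C^r$).** A scalar or vector valued map $\phi$ is *$\mathcal C^r$-abs-normal near $\bar x$* if, for all $x$ near $\bar x$,

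$$\phi(x)=f(x,|z|),\qquad z_i=F_i(x,|z_1|,\dots,|z_{i-1}|),\quad i=1,\dots,s. \tag{1}$$

Here $s$ is finite, and $f$ and the $F_i$ are $\mathcal C^r$ on open neighborhoods of their arguments at $\bar x$. The $z_i=z_i(x)$ are called *switching variables*.

Concatenating switching variables shows that this class is closed under composition. It contains all $\mathcal C^r$ maps as well as $|\cdot|$, $\max$ and $\min$.

**Definition 2 (Branch Functions, Piecewise Smoothness).** A signature $\sigma\in\{-1,1\}^s$ is *admissible* for (1) if $\sigma_iz_i(\bar x)\ge0$ for all $i$. With $\Sigma:=\operatorname{diag}(\sigma)$, its *branch functions* are

$$z_i^\sigma(x):=F_i\big(x,\sigma_1z_1^\sigma(x),\dots,\sigma_{i-1}z_{i-1}^\sigma(x)\big),\qquad \phi^\sigma(x):=f(x,\Sigma z^\sigma(x)).$$

A continuous map is $PC^r$ near $\bar x$ if there are finitely many $\mathcal C^r$ maps such that it agrees with one of them at each point near $\bar x$. It is *piecewise polynomial* if finitely many polynomial maps serve on the whole space.

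Branch functions are $\mathcal C^r$ near $\bar x$. For each $x$ near $\bar x$, some admissible $\sigma$ satisfies $\Sigma z(x)=|z(x)|$. Then $z(x)=z^\sigma(x)$ and $\phi(x)=\phi^\sigma(x)$. Hence $\mathcal C^r$-abs-normal maps are $PC^r$.

**Contributions.** In Theorem 6 we prove that $\mathcal C^r$-abs-normal maps are closed under implicit definition, provided that the equation is locally uniquely solvable and Lipschitz stable under perturbations. In Theorem 7 we deduce that unconstrained abs-normal problems and strongly regular MPECs are locally the same class, with no loss of smoothness. Theorem 8 strengthens the conclusion of the theorem of Ralph and Dempe [14] from piecewise smooth to abs-normal. The device behind these results is exact penalization, in the spirit of [3, Prop. 2.4.3].

Theorem 14 shows that abs-normality is a strictly stronger property than piecewise smoothness for $r\ge2$. More precisely, each additional derivative required of the data excludes further piecewise polynomial functions. Proposition 16 shows that the obstruction also occurs for piecewise polynomials of arbitrarily high finite smoothness.

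These examples are related to the Pierce–Birkhoff conjecture [2, 9], which asserts that piecewise polynomial functions are max–min combinations of polynomials. It holds in two variables [13]. The idea of testing representability on pairs of points goes back to Madden [12]. To our recollection, a piecewise quadratic counterexample was announced in 2026 by Lai, Lim and Ren. We have not been able to consult that work. Our example for $r=1$ may be close to it, and we claim no priority for the failure of the conjecture. Our results exclude arbitrary smooth data and separate all consecutive orders of smoothness, and their proofs do not use that work.

**Structure.** Section 2 collects prerequisites on regular solution maps. Section 3 converts strongly regular MPECs and bilevel programs into abs-normal form. Section 4 constructs the piecewise polynomials that admit no such form. We conclude in Section 5. The appendix proves the geometric lemma used in Section 4.

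## 2 Some Prerequisites about Regular Solution Maps

We consider MPECs with design variables $x\in\mathbb R^n$, further smooth variables $w\in\mathbb R^p$, and complementarity variables $u,v\in\mathbb R^s$:

$$\min_{x,w,u,v}\ \varphi(x,w,u,v)\quad\text{s.t.}\quad c(x,w,u,v)=0,\quad 0\le u\perp v\ge0. \tag{2}$$

The map $c$ has $p+s$ components.

**Definition 3 (Strongly Regular MPEC).** Problem (2) is *strongly regular* at a feasible point $(\bar x,\bar w,\bar u,\bar v)$ if the following holds. For all $(x,a)$ near $(\bar x,0)$, the system

$$c(x,w,u,v)=a,\qquad 0\le u\perp v\ge0$$

has exactly one solution in a fixed neighborhood of $(\bar w,\bar u,\bar v)$, and this solution is Lipschitz in $(x,a)$. Inserting the solution for $a=0$ into $\varphi$ gives the *reduced objective* $\phi(x)$.

Near the given point, (2) is then the unconstrained problem $\min_x\phi(x)$. For mixed complementarity problems with $\mathcal C^1$ data, Definition 3 follows from Robinson's strong regularity condition by [15, Thm. 2.1]. We denote the set of degenerate pairs by $\mathcal D:=\{i:\bar u_i=\bar v_i=0\}$.

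Lower level programs with non-unique multipliers are not covered by Definition 3. Consider

$$\min_y\ g_0(x,y)\quad\text{s.t.}\quad g_i(x,y)\le0\ \ (i\in\mathcal I),\quad g_i(x,y)=0\ \ (i\in\mathcal E), \tag{3}$$

with Lagrangian $\mathcal L=g_0+\sum_i\lambda_ig_i$. At a KKT point $\bar y$ for the parameter $\bar x$, we use three conditions.

- **MFCQ:** the Mangasarian–Fromovitz constraint qualification holds with respect to $y$.
- **CRCQ:** every subfamily of the gradients $\partial_yg_i$ of the constraints active at $(\bar x,\bar y)$ has constant rank near $(\bar x,\bar y)$.
- **SSOSC:** for every multiplier $\lambda$, the Hessian $\partial_y^2\mathcal L$ is positive definite on the common null space of the $\partial_yg_i$ with $i\in\mathcal E$ or $\lambda_i>0$.

**Proposition 4 (Lipschitz Stability of Lower Level Solutions).** *Let (3) have $\mathcal C^2$ data and satisfy MFCQ, CRCQ and SSOSC. Then, for $x$ near $\bar x$, it has exactly one KKT point $y(x)$ in a fixed neighborhood of $\bar y$, and $y$ is locally Lipschitz.*

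*Proof.* Existence and uniqueness are due to Kojima [10, Thm. 7.2], and Lipschitz continuity to Ralph and Dempe [14]. □

## 3 Strongly Regular MPECs are Abs-Normal Problems

Each branch of a regular system can be solved by the classical implicit function theorem. The task is to select the correct branch by continuous operations. An error bound makes this possible.

**Lemma 5 (Selection by Exact Penalties).** *Let $y$ be a map defined near $\bar x$. Let $y^1,\dots,y^N$ be $\mathcal C^r$ maps and $\rho_1,\dots,\rho_N$ scalar $\mathcal C^r$-abs-normal functions near $\bar x$. Suppose that every $x$ near $\bar x$ satisfies*

$$\|y^k(x)-y(x)\|_\infty\le\rho_k(x)\ \text{ for all }k,\qquad \rho_k(x)=0\ \text{ for some }k.$$

*Then $y$ is $\mathcal C^r$-abs-normal near $\bar x$, and $y_j=\min_k\,(y_j^k+\rho_k)$ for every component $j$.*

*Proof.* Each term of the minimum is at least $y_j(x)$. A term with $\rho_k(x)=0$ equals $y_j(x)$. □

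**Theorem 6 (Implicit Functions in Abs-Normal Form).** *Let $H$ map a neighborhood of $(\bar x,\bar\xi)\in\mathbb R^n\times\mathbb R^q$ to $\mathbb R^q$ and be $\mathcal C^r$-abs-normal there, with $H(\bar x,\bar\xi)=0$. Suppose that, for $(x,a)$ near $(\bar x,0)$, the equation $H(x,\xi)=a$ has exactly one solution $\xi(x,a)$ in a fixed neighborhood of $\bar\xi$, and that this solution is Lipschitz. Then $\xi(x):=\xi(x,0)$ is $\mathcal C^r$-abs-normal near $\bar x$.*

*Proof.* By uniqueness, $\xi=\xi(x,H(x,\xi))$ near $(\bar x,\bar\xi)$. Hence there is $\kappa>0$ such that, locally,

$$\|\xi-\xi'\|_\infty\le\kappa\,\|H(x,\xi)-H(x,\xi')\|_1. \tag{4}$$

Let $H^\sigma$ be the branch functions of $H$, and let $A_\sigma$ be the set where $H=H^\sigma$. These finitely many relatively closed sets cover a neighborhood of $(\bar x,\bar\xi)$, so the union of their interiors is dense in it. Call $\sigma$ *essential* if $(\bar x,\bar\xi)$ lies in the closure of $\operatorname{int}A_\sigma$. The sets $A_\sigma$ with essential $\sigma$ then cover a smaller neighborhood.

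On $\operatorname{int}A_\sigma$, inequality (4) gives $\|d\|_\infty\le\kappa\|\partial_\xi H^\sigma d\|_1$ for all $d$. By continuity, $\partial_\xi H^\sigma(\bar x,\bar\xi)$ is nonsingular for essential $\sigma$. Thus $H^\sigma(x,\xi)=0$ has a locally unique $\mathcal C^r$ solution $\xi^\sigma(x)$.

For $x$ near $\bar x$, the point $(x,\xi(x))$ lies in some essential $A_\sigma$, and then $\xi(x)=\xi^\sigma(x)$. By (4), Lemma 5 applies to the maps $\xi^\sigma$ with

$$\rho_\sigma(x):=\kappa\,\|H(x,\xi^\sigma(x))\|_1. \qquad\square$$

In particular, if a $\mathcal C^r$-abs-normal map is a local homeomorphism with Lipschitz inverse, then the inverse is $\mathcal C^r$-abs-normal. We can now identify the subclass of MPECs found in [7].

**Theorem 7 (Equivalence of Abs-Normal Problems and Strongly Regular MPECs).** *For a scalar function $\phi$ defined near $\bar x$, the following are equivalent.*

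1. *$\phi$ is $\mathcal C^r$-abs-normal near $\bar x$.*
2. *Near $\bar x$, $\phi$ is the reduced objective of a strongly regular MPEC (2) with $\mathcal C^r$ data.*
3. *Near $\bar x$, $\phi=\min_k\max_l\psi_{kl}$ for finitely many $\mathcal C^r$ functions $\psi_{kl}$.*

*In case 2, at most $(|\mathcal D|+1)2^{|\mathcal D|}-1$ switching variables are needed.*

*Proof.* $1\Rightarrow2$. The counterpart MPEC [7] of (1) has objective $f(x,u+v)$ and constraint function $c=u-v-F(x,u+v)$. With $z=u-v$, its perturbed system reads $z=F(x,|z|)+a$. Forward substitution gives a unique solution that is Lipschitz in $(x,a)$.

$2\Rightarrow3$. Put $z=u-v$ and $\xi=(w,z)$, and let

$$H(x,\xi):=c(x,w,[z]^+,[z]^-),\qquad \Phi(x,\xi):=\varphi(x,w,[z]^+,[z]^-).$$

The map $H$ satisfies the hypotheses of Theorem 6, with switching variables $z_1,\dots,z_s$. There are $2^{|\mathcal D|}$ admissible signatures. All are essential, since $A_\sigma$ contains the nearby points with $\Sigma z\ge0$. We thus obtain $\mathcal C^r$ maps $\xi^\sigma=(w^\sigma,z^\sigma)$ with $H^\sigma(x,\xi^\sigma(x))=0$. Define

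$$\pi_\sigma(x):=\sum_{i\in\mathcal D}[\sigma_iz_i^\sigma(x)]^-.$$

Near $\bar x$ we have $\||z^\sigma|-\Sigma z^\sigma\|_1=2\pi_\sigma$. Hence both $H-H^\sigma$ and $\Phi-\Phi^\sigma$ are $O(\pi_\sigma(x))$ at $(x,\xi^\sigma(x))$. By (4), so is $\xi^\sigma(x)-\xi(x)$. Since $\Phi$ is Lipschitz, there is $K>0$ with

$$|\Phi^\sigma(x,\xi^\sigma(x))-\phi(x)|\le K\pi_\sigma(x)\quad\text{for all admissible }\sigma.$$

If $\sigma$ matches the signs of the true solution, then $\xi^\sigma(x)=\xi(x)$ and $\pi_\sigma(x)=0$. Lemma 5 yields

$$\boxed{\ \phi(x)=\min_\sigma\Big(\Phi^\sigma(x,\xi^\sigma(x))+K\sum_{i\in\mathcal D}[\sigma_iz_i^\sigma(x)]^-\Big).\ } \tag{5}$$

The sum is the maximum of $-\sum_{i\in\mathcal S}\sigma_iz_i^\sigma(x)$ over all $\mathcal S\subseteq\mathcal D$, which gives statement 3. Formula (5) uses $|\mathcal D|$ switching variables per signature and $2^{|\mathcal D|}-1$ for the minimum.

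$3\Rightarrow1$. This follows from closure under composition. □

The same principle applies when the lower level multipliers are not unique.

**Theorem 8 (Lower Level Solutions are Abs-Normal).** *Let (3) have $\mathcal C^{r+1}$ data and satisfy MFCQ, CRCQ and SSOSC at $(\bar x,\bar y)$. Then $y(x)$ is $\mathcal C^r$-abs-normal near $\bar x$. Hence so is the bilevel objective $\varphi(x,y(x))$ for every $\varphi\in\mathcal C^r$.*

*Proof.* Let $\mathcal J$ consist of the sets $J\supseteq\mathcal E$ of active indices that have linearly independent gradients at $(\bar x,\bar y)$ and contain the support of a multiplier there. This multiplier is determined by $J$. By SSOSC and linear independence, the system

$$\partial_y\mathcal L(x,y,\lambda)=0,\qquad g_i(x,y)=0\ \ (i\in J),\qquad\lambda_i=0\ \ (i\notin J)$$

has a nonsingular Jacobian in $(y,\lambda)$ at that point. It therefore has a locally unique $\mathcal C^r$ solution $(y^J(x),\lambda^J(x))$. Put

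$$b_i^J(x):=\min\big(\lambda_i^J(x),-g_i(x,y^J(x))\big),\qquad i\in\mathcal I.$$

The map $b^J$ is $\mathcal C^r$-abs-normal, and $b^J(\bar x)=0$. We verify the two conditions of Lemma 5 with $\rho_J=K\|b^J\|_1$.

*Error bound.* Perturb (3) by subtracting $a^Ty$ from the objective and replacing the inequalities by $g_i+b_i\le0$. This program has the parameter $(x,a,b)$ and satisfies the three conditions at $(\bar x,0,0)$. By Proposition 4, its KKT point is locally unique and Lipschitz in $(x,a,b)$.

For $i\in\mathcal I$, the numbers $\lambda_i^J-b_i^J$ and $-g_i-b_i^J$ are nonnegative and complementary. Thus $y^J(x)$ is the KKT point of the perturbed program for

$$b=b^J(x),\qquad a^T=-\sum_{i\in\mathcal I}b_i^J(x)\,\partial_yg_i(x,y^J(x)).$$

It follows that $\|y^J(x)-y(x)\|_\infty\le K\|b^J(x)\|_1$ for some $K$.

*Exactness.* Suppose that $x^k\to\bar x$ and $b^J(x^k)\ne0$ for all $k$ and all $J\in\mathcal J$. By MFCQ and Carathéodory's theorem, $y(x^k)$ has a multiplier $\lambda^k$ whose support, together with $\mathcal E$, has independent gradients. Passing to a subsequence, we may assume that this index set is a fixed set $J$.

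By CRCQ, its gradients are also independent at $(\bar x,\bar y)$. So $\lambda^k$ converges to a multiplier at $(\bar x,\bar y)$, and $J\in\mathcal J$. Local uniqueness gives $(y(x^k),\lambda^k)=(y^J(x^k),\lambda^J(x^k))$ for large $k$. Hence $b^J(x^k)=0$, a contradiction. □

Local forms can be combined into a single one.

**Proposition 9 (Compact Sets).** *If $\phi$ is $\mathcal C^r$-abs-normal near every point of a compact set, then one form (1) with globally defined $\mathcal C^r$ data represents $\phi$ on that set.*

*Proof.* In each local form, multiply $f$ and every $F_i$ by a smooth cutoff function of its own arguments that equals one near the base point. This preserves triangularity and gives a globally defined abs-normal function that agrees with $\phi$ near that point. Combine finitely many of these functions by a smooth partition of unity. □

For counterpart MPECs, the kink qualification LIKQ is equivalent to MPEC-LICQ [7, Lemma 15]. Recall that LIKQ asks the rows of $\partial_xz$ that belong to vanishing switching variables to be linearly independent. No conversion in the opposite direction can always preserve this correspondence.

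**Example 10 (LIKQ May Be Lost).** Consider the objective $u_1+u_2$ and the system $v=Mu+x$, $0\le u\perp v\ge0$, with $M=\begin{pmatrix}2&1\\1&2\end{pmatrix}$. This MPEC is strongly regular and satisfies MPEC-LICQ at the origin. Its reduced objective has the linear pieces

$$0,\qquad -x_1/2,\qquad -(x_1+x_2)/3,\qquad -x_2/2.$$

Its kinks are the rays through $(1,0)$, $(0,1)$, $(-2,-1)$ and $(-1,-2)$, no two of which are opposite.

Suppose that some abs-normal form satisfies LIKQ at the origin. Then at most two switching variables vanish there. If there are two, their directional derivatives are $a^Tx$ and $b^Tx+l|a^Tx|$, with $a,b$ linearly independent. In any case, the kinks of $\phi=\phi'(0;\cdot)$ lie on one line and two rays. These cover at most three of the four rays, a contradiction.

## 4 Piecewise Polynomials without an Abs-Normal Form

We now show that the error bounds of Section 3 cannot be replaced by piecewise smoothness. The construction uses the orientation of $m$ vectors, which polynomials of degree less than $m$ cannot detect reliably.

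Let $m\ge3$. For $X=\begin{pmatrix}P\\Q\end{pmatrix}$ with $P\in\mathbb R^{m\times m}$ and $Q\in\mathbb R^{(m-1)\times m}$, put

$$G(X):=P^TP-Q^TQ.$$

If $G(X)$ is positive definite, then $\det P\ne0$. Let $Q^*$ have orthonormal rows that are orthogonal to $(1,\dots,1)$, and let $P^*:=Q^{*T}Q^*$. The resulting matrix $X^*$ satisfies $G(X^*)=0$, and any $m-1$ of its columns are linearly independent.

**Definition 11 (The Functions $\phi_r$).** For finite $r\ge1$, let $m:=r+2$. For symmetric matrices $\Gamma$ and $t\in\mathbb R$, put

$$\ell(\Gamma):=\min_i\Big(\Gamma_{ii}-\sum_{j\ne i}|\Gamma_{ij}|\Big),\qquad h(t,X):=\tfrac14t^2-\|X-tX^*\|^2.$$

We define

$$\boxed{\ \theta(t,X):=|t|^{r-1}\big[\min\big(\ell(G(X)),h(t,X)\big)\big]^+,\qquad \phi_r:=\operatorname{sign}(\det P)\,\theta.\ } \tag{6}$$

The function $\phi_r$ has $m(2m-1)+1$ variables and is positively homogeneous of degree $r+1$. For $r=1$ it has 16 variables.

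We first derive a necessary condition for the existence of an abs-normal form. It holds regardless of the number of switching variables.

**Lemma 12 (Finitely Many Sign Tests).** *Let $d\ge1$ be finite, and let $\phi$ be a scalar $\mathcal C^d$-abs-normal function near $0$. There is a finite set $\mathcal Q$ of nonzero homogeneous polynomials of degree at most $d$ with the following property. If $q(a)q(b)>0$ for all $q\in\mathcal Q$, then there is no $\gamma>0$ such that*

$$\phi(\tau a)\ge\gamma\tau^d\quad\text{and}\quad\phi(\tau b)\le-\gamma\tau^d\qquad\text{for all small }\tau>0. \tag{7}$$

*Proof.* Let $\mathcal Q$ consist of the nonzero homogeneous parts of the Taylor polynomials of order $d$ at $0$ of all branch functions $z_i^\sigma$ and $\phi^\sigma$. Let $a,b$ be as stated. The lowest nonzero part, if there is one, determines the sign along both rays. Hence each branch function $\psi$ satisfies one of two alternatives:

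- (i) $\psi(\tau a)\psi(\tau b)>0$ for all small $\tau>0$;
- (ii) $\psi(\tau a)$ and $\psi(\tau b)$ are both $o(\tau^d)$.

Choose an admissible $\sigma$ and a sequence $\tau\searrow0$ along which $\Sigma z(\tau a)=|z(\tau a)|$. We claim that, along this sequence,

$$\sigma_iz_i^\sigma(\tau b)=|z_i(\tau b)|+o(\tau^d),\qquad i=1,\dots,s. \tag{8}$$

Assume (8) for all indices below $i$. Since $F_i$ is locally Lipschitz,

$$z_i^\sigma(\tau b)=z_i(\tau b)+o(\tau^d).$$

Moreover, $\sigma_iz_i^\sigma(\tau a)\ge0$. So either alternative for $\psi=z_i^\sigma$ gives

$$\sigma_iz_i^\sigma(\tau b)=|z_i^\sigma(\tau b)|+o(\tau^d).$$

Together these prove (8) for $i$.

Since $f$ is locally Lipschitz, we obtain $\phi^\sigma(\tau b)=\phi(\tau b)+o(\tau^d)$. Also $\phi^\sigma(\tau a)=\phi(\tau a)$. Under (7), the branch function $\phi^\sigma$ would violate both alternatives. □

The next lemma supplies points of opposite orientation that pass any given finite set of such tests.

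**Lemma 13 (Orientation is Invisible in Low Degree).** *Let $\mathcal P$ be a finite set of nonzero polynomials in $X$ of degree less than $m$. Let $\mathcal U$ be an open neighborhood of $(X^*,I)$, where the second component ranges over symmetric matrices. Then there are $X_+,X_-,\Gamma$ and $\varepsilon>0$ with $(X_\pm,\Gamma)\in\mathcal U$ and*

$$G(X_\pm)=\varepsilon\Gamma,\qquad\det P_+>0>\det P_-,\qquad p(X_+)p(X_-)>0\ \text{ for all }p\in\mathcal P.$$

*Proof.* See Appendix A. □

**Theorem 14 (Strict Hierarchy of Abs-Normal Classes).** *Let $r\ge1$ be finite.*

1. *The function $\phi_r$ is continuous and piecewise polynomial. It has an abs-normal form with $\mathcal C^r$ data on the whole space.*
2. *No function that is $\mathcal C^{r+1}$-abs-normal near $0$ agrees with $\phi_r$ there, even up to an error $o(\|(t,X)\|^{r+1})$.*

*Proof.* 1. Let $\delta(t,X):=\det P/\|(t,X)\|$, with $\delta(0):=0$. This function is smooth away from the origin and positively homogeneous of degree $m-1=r+1$. Hence it is $\mathcal C^r$.

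Consider a point with $\theta>0$, and abbreviate $\ell=\ell(G(X))>0$. By Gershgorin's theorem, all eigenvalues of $G(X)$ are at least $\ell$. Since $P^TP=G(X)+Q^TQ$, the smallest singular value of $P$ is at least $\sqrt\ell$.

From $h>0$ we get $\|P-tP^*\|<|t|/2$. As $P^*$ is an orthogonal projector of rank $m-1$, the other $m-1$ singular values of $P$ are at least $|t|/2$. We also get $\|(t,X)\|\le C|t|$ with $C:=\|X^*\|+3/2$. Therefore

$$|\delta|\ge\frac{|t|^r\sqrt\ell}{2^{r+1}C},\qquad\theta\le|t|^{r-1}\sqrt{\ell h}\le\tfrac12|t|^r\sqrt\ell.$$

With $K:=2^rC$, we thus have $\theta\le K|\delta|$ everywhere. It follows that

$$\phi_r=\max\big(-\theta,\min(\theta,K\delta)\big).$$

The function $\theta$ has an abs-normal form with polynomial data. So $\phi_r$ is continuous and has a global form with $\mathcal C^r$ data. By (6), each of its values is $0$ or $\pm t^{r-1}q(t,X)$, with $q$ from a fixed finite set of quadratic forms.

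2\. Suppose that $\phi$ is such a function, and let $\mathcal Q$ be given by Lemma 12 with $d=r+1$. For $q\in\mathcal Q$, the polynomial $q(1,\cdot)$ is nonzero, because $q$ is nonzero and homogeneous. Its degree is at most $r+1<m$. Apply Lemma 13 to these polynomials and to

$$\mathcal U:=\{(X,\Gamma):h(1,X)>0,\ \ell(\Gamma)>0\}.$$

The points $a=(1,X_+)$ and $b=(1,X_-)$ satisfy $q(a)q(b)>0$ for all $q\in\mathcal Q$. Since $\ell(G(X_\pm))=\varepsilon\ell(\Gamma)>0$, they also satisfy $\phi_r(a)>0>\phi_r(b)$. By homogeneity of $\phi_r$, the function $\phi$ satisfies (7). This contradicts Lemma 12. □

Thus $\phi_1$ is $PC^r$ for every $r$, but is not $\mathcal C^r$-abs-normal near $0$ for any $r\ge2$. Adding dummy variables gives examples in all dimensions above 16. For MPECs, the theorem shows that the perturbation $a$ cannot be dropped from Definition 3.

**Corollary 15 (Unique Lipschitz Solvability Does Not Suffice).** *For finite $r\ge1$, there is an MPEC (2) with polynomial data whose feasible set is the graph of a locally Lipschitz, piecewise polynomial map of $x=(t,X)$, and whose objective equals $\phi_r(x)$ on this graph. Near $0$, $\phi_r$ is not the reduced objective of any strongly regular MPEC with $\mathcal C^{r+1}$ data.*

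*Proof.* Take the counterpart MPEC of a polynomial abs-normal form of $\theta$, and denote its objective by $\hat\theta$. Add two complementarity pairs $(u',v')$ and $(u'',v'')$, together with the equations

$$u'-v'=\det P,\qquad(u''+v''-\hat\theta)^2+u''v'+v''u'=0.$$

All three summands of the second equation must vanish. Since $\theta>0$ implies $\det P\ne0$, the unique solution has $u''=[\phi_r]^+$ and $v''=[\phi_r]^-$. Choose the objective $u''-v''$. The last assertion follows from Theorems 7 and 14. □

The obstruction also persists if the function itself is many times differentiable.

**Proposition 16 (Smooth Splines).** *For every finite $k\ge1$, there is a piecewise polynomial $\mathcal C^k$ function that is not $\mathcal C^{4k+4}$-abs-normal near $0$. In particular, it is not a finite max–min combination of $\mathcal C^\infty$ functions.*

*Proof.* Let $m:=4k+5$, and put

$$\chi(\Gamma):=(\operatorname{tr}\Gamma)^2-(m-1)\|\Gamma\|^2,\qquad\psi(X):=\operatorname{sign}(\det P)\big([\chi(G(X))]^+\big)^{k+1}.$$

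If $\operatorname{tr}\Gamma\ge0$ and $\Gamma$ has at most $m-1$ positive eigenvalues, then $\chi(\Gamma)\le0$ by the Cauchy–Schwarz inequality. Applying this to $\pm\Gamma$ shows that $\chi(\Gamma)>0$ forces $\Gamma$ to be definite. The matrix $G(X)$ is never negative definite, since $Q$ has a nontrivial kernel.

Hence $\det P\ne0$ on the open set where $\chi(G(X))>0$, and $\psi$ is locally a polynomial there. On this set, its derivatives of order $j\le k$ are locally $O(\chi^{k+1-j})$. Outside it, $\psi$ vanishes. So $\psi$ is $\mathcal C^k$.

Finally, $\psi$ is positively homogeneous of degree $4k+4<m$, and $\chi(I)=m>0$. Lemmas 12 and 13 apply as in Theorem 14, with $\mathcal U=\{(X,\Gamma):\chi(\Gamma)>0\}$. □

## 5 Conclusion

Locally, and at every order of smoothness, unconstrained abs-normal problems are exactly the strongly regular MPECs. Bilevel programs whose lower level satisfies MFCQ, CRCQ and SSOSC belong to the same class. Mutual dependence among complementarity pairs is therefore no obstacle to an abs-normal form. Piecewise smoothness, however, does not guarantee a form with $\mathcal C^r$ data for $r\ge2$, and among piecewise polynomials the abs-normal class shrinks strictly with each additional derivative.

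The conversion (5) is exponential in the number of degenerate pairs, and we do not claim that this size is necessary. The dimension of our examples grows with $r$, and we have not determined the smallest dimension in which the separation occurs.

## A On the proof of Lemma 13

Let $\mathbb S^m$ denote the symmetric $m\times m$ matrices. Shrinking $\mathcal U$, we may assume that $\Gamma$ is positive definite for all $(X,\Gamma)\in\mathcal U$. Put

$$V:=\{X:\ G(X)=0\text{ and any }m-1\text{ columns of }X\text{ are linearly independent}\}.$$

Then $X^*\in V$. For $X\in V$ we have $\ker P=\ker Q\ne\{0\}$. So $X$ has rank $m-1$, and each of its columns is a linear combination of the others.

For $(X_0,\Gamma)\in V\times\mathbb S^m$, an *approach* to $(X_0,\Gamma)$ is a family $X(\varepsilon)$ with $G(X(\varepsilon))=\varepsilon\Gamma$ and $X(\varepsilon)\to X_0$ as $\varepsilon\searrow0$.

**Step 1: Approaches of both orientations exist.** Let $\Gamma$ be positive definite, and put $S:=(Q_0^TQ_0)^{1/2}=(P_0^TP_0)^{1/2}$. The polar decomposition gives $P_0=RS$ with $R$ orthogonal. Composing $R$ with the reflection along $\ker S$ changes the sign of $\det R$ and leaves $RS$ unchanged. Thus there are orthogonal matrices $R_\pm$ with $\det R_\pm=\pm1$ and $R_\pm S=P_0$. The families

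$$X_\pm(\varepsilon):=\begin{pmatrix}R_\pm(S^2+\varepsilon\Gamma)^{1/2}\\Q_0\end{pmatrix} \tag{9}$$

are approaches to $(X_0,\Gamma)$, and $\det P_+(\varepsilon)>0>\det P_-(\varepsilon)$.

**Step 2: Polynomials that omit a column.** Let $p\ne0$ be a polynomial that does not involve column $i$. Let $O\subseteq V\times\mathbb S^m$ be nonempty and relatively open. We claim that there are an integer $j\ge0$ and a nonempty relatively open set $O'\subseteq O$ such that, for each $(X_0,\Gamma)\in O'$,

$$\lim_{\varepsilon\searrow0}\varepsilon^{-j}p(X(\varepsilon))\ \text{ exists, is nonzero, and is the same for all approaches.} \tag{10}$$

Write $Y$ for $X$ without column $i$, and $\Gamma'$ for $\Gamma$ without row and column $i$. With $E:=\operatorname{diag}(I_m,-I_{m-1})$, the corresponding submatrix of $G(X)$ is $G'(Y):=Y^TEY$.

Fix $(X_1,\Gamma_1)\in O$. The matrix $Y_1^TE$ has full row rank. Hence the derivative

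$$\dot Y\mapsto Y_1^TE\dot Y+\dot Y^TEY_1$$

of $G'$ at $Y_1$ maps onto $\mathbb S^{m-1}$. We can therefore complete $G'$ to an analytic chart $Y\mapsto(\eta(Y),G'(Y))$ from a neighborhood of $Y_1$ onto a product of balls.

In this chart, $p$ is a nonzero analytic function. Expand it in the second group of coordinates at $G'=0$, and let $j$ be the lowest degree whose term does not vanish identically. Then, locally uniformly,

$$p=p_j(\eta,G')+O(\|G'\|^{j+1}).$$

Here $p_j\not\equiv0$ is a homogeneous polynomial of degree $j$ in $G'$, with coefficients analytic in $\eta$. For $(X_0,\Gamma)$ near $(X_1,\Gamma_1)$, the limit in (10) therefore equals $p_j(\eta(Y_0),\Gamma')$ for every approach.

This value is continuous in $(X_0,\Gamma)$, so it remains to find one nearby point of $O$ where it is nonzero. Column $i$ of $X_1$ is a linear combination of the other columns. With the same coefficients, every $Y_0$ near $Y_1$ with $G'(Y_0)=0$ extends to a point $X_0\in V$ near $X_1$. Hence the pairs $(\eta(Y_0),\Gamma')$ that arise from nearby points of $O$ cover a nonempty open set. The nonzero analytic function $p_j$ cannot vanish on all of it. This proves the claim.

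**Step 3: Polynomials of degree less than $m$.** Split each $p\in\mathcal P$ into its nonzero components $p_\mu$, where $p_\mu$ is homogeneous of degree $\mu_i$ in column $i$ for each $i$. Since $\mu_1+\dots+\mu_m<m$, every component omits a column.

Start from $O=\mathcal U\cap(V\times\mathbb S^m)$, and apply Step 2 successively to all components of all $p\in\mathcal P$. We obtain one point $(X_0,\Gamma)\in O$ at which the approaches (9) satisfy

$$p_\mu(X_\pm(\varepsilon))=\varepsilon^{j_{p,\mu}}\big(\gamma_{p,\mu}+o(1)\big),\qquad\gamma_{p,\mu}\ne0,$$

with the same exponents and constants for both signs.

To rule out cancellation between components, we rescale the columns. Let $D=\operatorname{diag}(d_1,\dots,d_m)$ and $j_p:=\min_\mu j_{p,\mu}$. Then

$$p(X_\pm(\varepsilon)D)=\varepsilon^{j_p}\Big(\sum_{\mu:\ j_{p,\mu}=j_p}\gamma_{p,\mu}\,d_1^{\mu_1}\cdots d_m^{\mu_m}+o(1)\Big).$$

For each $p$, the sum is a nonzero polynomial in $d$, because its monomials are distinct. Choose $d>0$ such that none of these finitely many sums vanishes, and so close to $(1,\dots,1)$ that $(X_0D,D\Gamma D)\in\mathcal U$.

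For small $\varepsilon$, every $p\in\mathcal P$ has the same nonzero sign at the two points $X_\pm(\varepsilon)D$. These points have opposite orientations and satisfy

$$G(X_\pm(\varepsilon)D)=\varepsilon D\Gamma D,\qquad(X_\pm(\varepsilon)D,\,D\Gamma D)\in\mathcal U.$$

This proves Lemma 13. □
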